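# COUNTEREXAMPLES TO THE WIDTH CONJECTURES OF MITYAGIN–HENKIN AND PUKHOV–PEREL'MAN

Claude

*Autonomous unpublished manuscript*

The subject of this paper is the form that Jung's inequality takes when the centre of the enclosing sphere is replaced by a flat of dimension $k-1$, and the longest chord by the largest inscribed ball of dimension $k$. It has been conjectured that the extremal body in $E_m$ is the regular simplex, and among symmetric bodies the regular octahedron. These are the bodies which show that the constants in John's ellipsoid theorems are exact. In 1963 Mityagin and Henkin conjectured corresponding dimension-free inequalities for Hilbert space and for normed spaces.

All four conjectures are disproved here. The conjecture on the octahedron fails whenever $1<k<m$, and the Hilbert space conjecture fails for every $k\ge2$, both by a factor independent of $k$ and $m$. The conjecture on the simplex fails when $m$ is large and $k$ is a small fixed proportion of $m$. The conjecture for normed spaces fails for every $k\ge 2$, already in finite dimension. The margins obtained are small, and the true extremal bodies are not determined.

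## 1. The extremum problem and the conjectures.

Let $K$ be a compact convex set in a real normed space. Denote by $d_{k-1}(K)$ the infimum of the numbers $d$ such that $K$ lies within distance $d$ of a flat of dimension at most $k-1$. Denote by $r_k(K)$ the largest radius of a $k$-dimensional ball contained in $K$. When this radius is positive, put

$$Q_k(K)=\frac{d_{k-1}(K)}{r_k(K)}.$$

If $K=-K$, the flats may be taken through the origin and the balls centred there. Then $d_{k-1}$ and $r_k$ are the Kolmogorov and Bernstein widths of index $k-1$. By the *octahedron* we mean the set $\sum|x_i|\le1$.

In euclidean space $E_m$ the maximum of $Q_1$ is given by Jung's theorem, and that of $Q_m$ by Steinhagen's. Both are attained by the regular simplex.¹⁾ The intermediate values for the regular bodies are²⁾

$$Q_k(\text{simplex})=\sqrt{\frac{k(k+1)(m-k+1)}{m+1}}\qquad(3\le k\le m-1),\tag{1a}$$

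$$Q_k(\text{octahedron})=Q_k(\text{cube})=\sqrt{\frac{k(m-k+1)}{m}}.\tag{1b}$$

The four conjectures are as follows. The first two are associated with Pukhov and Perel'man,³⁾ and the last two are due to Mityagin and Henkin.⁴⁾

**(A)** The regular simplex maximizes $Q_k$ among convex bodies in $E_m$.

**(B)** The regular octahedron and the cube maximize $Q_k$ among symmetric convex bodies in $E_m$.

**(C)** $Q_k\le\sqrt k$ for symmetric compact convex sets in Hilbert space.

**(D)** $Q_k\le k$ for symmetric compact convex sets in every normed space.

Previous work gives upper bounds: $k+1$ in the setting of (A), $\sqrt{ek}$ in those of (B) and (C), and $ek$ in that of (D).⁵⁾ A counterexample requires control of every inscribed $k$-dimensional ball. We therefore first derive necessary conditions on such a ball, and then choose the body so that these conditions force a loss.

For matrices, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_*$ denote the operator, Hilbert–Schmidt and trace norms. $P_J$ is the projection onto the coordinates in a set $J$.

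---

1) For Jung's theorem, its extension to Hilbert space and the ellipsoid theorems, see F. John, "Extremum problems with inequalities as subsidiary conditions," Courant Anniversary Volume (1948), pp. 187–204. See also P. Steinhagen, Abh. Math. Sem. Hamburg 1 (1922), pp. 15–26.

2) K. Ball, Geom. Dedicata 41 (1992), pp. 241–250; R. Brandenberg, "Radii of regular polytopes," Discrete Comput. Geom. 33 (2005), pp. 43–55.

3) S. V. Pukhov, Math. Notes 25 (1979), pp. 320–326; G. Ya. Perel'man, Siberian Math. J. 28 (1987), pp. 665–666. For an account see B. González Merino, arXiv:1601.06997, where $d_{k-1}$ is written $R_{m-k+1}$.

4) B. S. Mityagin and G. M. Henkin, "Inequalities between $n$-diameters," Proc. Seminar on Functional Analysis 7, Voronezh (1963), pp. 97–103. See A. Pinkus, *$n$-Widths in Approximation Theory* (1985), Chapter II.

5) The first two bounds are those of Pukhov and Perel'man, l.c. The third is due to M. Ullrich, arXiv:2608.05024. For improved upper bounds in $E_m$ see B. González Merino, B. Marín Gimeno and M. Runge, arXiv:2606.30241.

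## 2. Necessary conditions for a ball to lie in a distorted octahedron.

Let $H$ be a symmetric $m\times m$ matrix with zero diagonal and $\|H\|\le1/20$. Put $G=I+H$, and let $K_H$ be the image of the octahedron under $G^{1/2}$. Let $\lambda$ be the largest eigenvalue of $G$. The squared distances of the points $G^{1/2}e_i$ from a subspace of dimension $k-1$ have sum at least $m-(k-1)\lambda$. Hence

$$d_{k-1}(K_H)^2\ge1-\frac{(k-1)\lambda}{m}.\tag{2}$$

**Theorem I.**

*Let $r=r_k(K_H)$, where $1\le k\le m$. There is a symmetric matrix $C$ with $CGC=C$ and $0\preceq C\preceq G^{-1}$ which has the following properties. Write $B$ for the off-diagonal part of $C$, and put $\Lambda=\|B\|_*$ and $J=\{i: C_{ii}\ge 1/2\}$. Then*

$$r^{-2}\ge k-\|H\|\Lambda+s^TBs\quad\text{for all }s\in[-1,1]^m,\tag{3a}$$

$$r^{-2}\ge k+\Lambda/5,\tag{3b}$$

$$\|C-P_J\|_*\le9\Lambda,\qquad \big||J|-k\big|\le9\Lambda,\tag{3c}$$

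*and for every family of disjoint pairs $\{i,j\}\subset J$,*

$$\sum|H_{ij}|\le8\Lambda.\tag{3d}$$

Proof:

Write a largest ball as $\{rG^{1/2}Wx:|x|\le1\}$, where $W$ is an $m\times k$ matrix with $W^TGW=I$. Put $C=WW^T$. Then $G^{1/2}CG^{1/2}$ is an orthogonal projection of rank $k$. This gives $CGC=C$, $C\preceq G^{-1}$, and

$$\operatorname{tr}C=k-\operatorname{tr}(BH),\qquad|\operatorname{tr}(BH)|\le\|H\|\Lambda.$$

The ball lies in $K_H$, so $r^2s^TCs\le1$ for every vector $s$ of signs. For such a vector $s^TCs=\operatorname{tr}C+s^TBs$. Since $s^TBs$ is affine in each coordinate, (3a) follows on the whole cube.

Next choose a symmetric $Y$ with $\|Y\|\le1$ and $\operatorname{tr}(BY)=\Lambda$. Let $X$ be $2/5$ times the off-diagonal part of $Y$, so that $\|X\|\le4/5$. Form $\sin X$ entry by entry. Then

$$\|\sin X-X\|\le\max_i\sum_j|X_{ij}|^3/6<1/5.$$

Hence $I+\sin X$ is the covariance matrix of a centred Gaussian vector. The signs $s_i$ of its coordinates satisfy $\mathbb E s_is_j=(2/\pi)X_{ij}$ for $i\ne j$.⁶⁾ Therefore

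$$\mathbb E\,s^TBs=\frac{4\Lambda}{5\pi}\ge\frac\Lambda4,$$

and (3a) gives (3b).

Finally let $D=C-B$, with diagonal entries $c_i$. The equation $CGC=C$ reads

$$DGD-D=B-CGB-BGD.$$

As $\|C\|,\|D\|\le20/19$ and $\|G\|\le21/20$, we get $\|DGD-D\|_*\le4\Lambda$. This matrix has diagonal entries $c_i^2-c_i$ and off-diagonal entries $c_ic_jH_{ij}$. Testing against a diagonal matrix of signs gives $\sum|c_i^2-c_i|\le4\Lambda$. Thus $\|D-P_J\|_*\le8\Lambda$, which proves (3c). Testing against the matrix with entries $\operatorname{sign}H_{ij}$ on the given pairs, and zeros elsewhere, gives $2\sum c_ic_j|H_{ij}|\le4\Lambda$. This proves (3d).

---

6) This is the arcsine identity of Sheppard and Grothendieck. The device of applying the sine beforehand is Krivine's, Adv. Math. 31 (1979), pp. 16–30.

## 3. Application to symmetric bodies in $E_m$ and in Hilbert space.

**Theorem II.**

*There is an absolute constant $c>0$ such that, whenever $1<k<m$, some symmetric polytope $K$ with interior points in $E_m$ satisfies*

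$$Q_k(K)\ge(1+c)\sqrt{\frac{k(m-k+1)}m}.$$

*For every $k\ge2$ some symmetric polytope in Hilbert space satisfies $Q_k\ge(1+c)\sqrt k$.*

Thus (B) is false in all cases except $k=1$ and $k=m$, where $Q_k=1$ for every symmetric body. Likewise (C) is false for every $k\geq2$.

Proof:

Polarity exchanges sections and projections, so $r_k(K^\circ)=1/d_{m-k}(K)$. Consequently $Q_k(K^\circ)=Q_{m-k+1}(K)$, and we may assume $2\le k\le(m+1)/2$. Put

$$\nu=\frac{k(m-k+1)}m,\qquad b=2^{30}.$$

*First case: $m\ge bk$.* Let $t=\lfloor k/2\rfloor$ and $\alpha=1/(40\sqrt b)$. We work first in $E_{tb}$. Let $H$ be block diagonal with $t$ blocks, each equal to $\alpha$ times the off-diagonal part of Sylvester's symmetric Hadamard matrix of order $b$. Then $\|H\|\le\alpha(\sqrt b+1)\le1/20$.

The set $J$ of Theorem I contains at least $(|J|-t)/2$ disjoint pairs, each lying within one block. By (3c) and (3d),

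$$\frac\alpha2\Big(\frac k2-9\Lambda\Big)\le8\Lambda,$$

so $\Lambda\ge\alpha k/33$. Since $k-1\le2t$, relations (2) and (3b) give

$$Q_k(K_H)^2\ge k\Big(1+\frac1{6600\sqrt b}\Big)\Big(1-\frac{2.1}b\Big)\ge k(1+2\cdot10^{-9}).\tag{4}$$

Neither radius changes when $E_{tb}$ is regarded as a subspace of a larger Hilbert space, because an approximating flat can be projected back onto $E_{tb}$. This proves the second assertion.

To obtain a body in $E_m$, adjoin the points $\pm\delta e_i$ for $tb<i\le m$. This does not decrease $d_{k-1}$. By compactness, $r_k$ tends to its former value as $\delta\to0$. Since $\nu\le k$, the first assertion follows in this case.

*Second case: $m<bk$.* Here $\nu\ge\max(4/3,k/2)$. Put $t=\lfloor3\nu/4\rfloor$, so that $t\ge1$ and $t\ge3k/16$. Divide the coordinates into $t$ blocks, each of size at most $6b$. Let $H_{ij}=-\tau$ for distinct indices in the same block, and $H_{ij}=0$ otherwise. Here $\tau>0$ is small, and all implied constants below are absolute.

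The largest eigenvalue of $G$ is at most $1+\tau$. Hence by (2)

$$d_{k-1}(K_H)^2\ge\frac{m-k+1}m\Big(1-\tau\frac{k-1}{m-k+1}\Big).\tag{5}$$

We claim that

$$r^{-2}\ge k\Big(1+\tau\Big(\frac kt-1\Big)-O(\tau^{4/3})\Big).\tag{6}$$

As $k/t<6$, we may assume $r^{-2}\le k(1+6\tau)$. Then $\Lambda=O(\tau k)$ by (3b). By (3c) the matrix $Z=C-P_J$ has trace norm $O(\tau k)$, and $|J|=k+O(\tau k)$. Let $S$ be the span of the eigenvectors of $Z$ whose eigenvalues exceed $\tau^{2/3}$ in modulus. Then $\dim S=O(\tau^{1/3}k)$.

Let $J_1,\dots,J_t$ be the intersections of $J$ with the blocks. Consider the $y\in[-1,1]^t$ for which

$$s=\sum_l y_l\mathbf 1_{J_l}$$

is orthogonal to $S$. They form a polytope, and we take $y$ to be one of its vertices. All but at most $\dim S$ of the $y_l$ are then $\pm1$. Therefore

$$-s^THs=\tau\sum_l y_l^2|J_l|(|J_l|-1)\ge\tau k\Big(\frac kt-1\Big)-O(\tau^{4/3}k).\tag{7}$$

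We have $Cs=s+Zs$ and $|Zs|\le\tau^{2/3}|s|$. Expanding the identity $s^TCs=(Cs)^TG(Cs)$ gives

$$s^TZs=-s^THs+O(\tau^{4/3}k).$$

Also $C_{ii}\le(G^{-1})_{ii}=1+O(\tau^2)$, and so

$$s^TBs=s^TZs-\sum_{i\in J}(C_{ii}-1)s_i^2\ge-s^THs-O(\tau^{4/3}k).$$

Together with (3a) and (7), this proves (6).

By the choice of $t$,

$$\frac kt-1-\frac{k-1}{m-k+1}=\frac kt-\frac m{m-k+1}\ge\frac13.$$

Multiplying (5) and (6), we obtain $Q_k(K_H)^2\ge\nu\,(1+\tau/3-O(\tau^{4/3}))$. A sufficiently small absolute $\tau$ completes the proof.

For $m=3$, $k=2$ the body just used is the regular octahedron, slightly flattened in the direction normal to one of its faces.

## 4. Necessary conditions for a ball to lie in a projected simplex.

For (A) we use polytopes with more than $m+1$ vertices. Fix a positive integer $p$. Let $n=m+1+p\ge2^p$, and let $n'$ be the largest multiple of $2^p$ not exceeding $n$.

Give $n'$ of the indices $1,\dots,n$ a label $v_i\in\{-1,1\}^p$, using each label equally often. Put $v_i=0$ for the other indices. Let $V$ be the $n\times p$ matrix with rows $v_i/\sqrt{n'}$. Its columns are orthonormal, and orthogonal to $(1,\dots,1)$. Put

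$$\Pi=VV^T,\qquad\Delta=\operatorname{conv}(e_1,\dots,e_n),\qquad K=(I-\Pi)\Delta.$$

Then $K$ has dimension $m$. In its affine hull, the $n$ equally weighted points $(I-\Pi)e_i$ have covariance $1/n$ times the identity. Averaging their squared distances from a flat gives

$$d_{k-1}(K)^2\ge\frac{m-k+1}{m+1+p}.\tag{8}$$

A ball in $K$ need not be the projection of an ellipsoid in $\Delta$. The next theorem provides a substitute for such an ellipsoid.

**Theorem III.**

*Suppose $K$ contains a $k$-dimensional ball of radius $r$. Then there is an $n\times k$ matrix $W$, with rows $w_i$, such that $W^T(I-\Pi)W=I$ and*

$$\sum_{i\in A}|w_i|+\frac1{130}\sum_{i\notin A}|w_i|\le\frac1r\tag{9}$$

*for every set $A$ of at most $10^{-4}n'$ indices.*

Proof:

Write the ball as $z+rUx$, $|x|\le1$, where $U$ has orthonormal columns and $\Pi U=0$. Let $u_i$ be the rows of $U$. For each $x$ choose a point $a(x)\in\Delta$ that projects to $z+rUx$. With $c_i=a_i(0)$ we have $\sum c_i=1$ and

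$$a_i(x)=c_i+r\langle u_i,x\rangle+\phi_{v_i}(x)\ge0,\qquad\phi_v(x)=\langle v,\xi(x)\rangle,$$

for a bounded function $\xi$ with values in $\mathbb R^p$.

Regard $\phi_v$ as an element of the space of bounded functions on the unit ball of $E_k$, with the supremum norm. The linear functions form a subspace isometric to $E_k$. Let $q(v)$ be the distance of $\phi_v$ from this subspace. Put $\bar q=(\mathbb E q^2)^{1/2}$, the mean being over $v\in\{-1,1\}^p$. Kahane's inequality in the quotient space gives $\mathbb E q\ge\bar q/\sqrt2$.⁷⁾

Arrange the $n'$ labelled indices in pairs $\{i,j\}$ with $v_j=-v_i$. For such a pair $a_i+a_j$ is affine and nonnegative on the ball. Hence $0\le a_i\le2(c_i+c_j)$, and therefore

$$q(v_i)\le2(c_i+c_j).$$

Sum this over all indices whose pair avoids $A$. At most $2\cdot10^{-4}n'$ labelled indices are omitted. By Cauchy's inequality, the left side has sum at least

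$$n'\bar q\,\big(2^{-1/2}-\sqrt{2}/100\big)\ge n'\bar q/2.$$

Writing $\gamma=\sum_{i\notin A}c_i$, we conclude that

$$n'\bar q\le8\gamma.\tag{10}$$

Choose linear functions $g_v$ with $\|g_v-\phi_v\|=q(v)$. Let $\ell_v$ be the part of degree one in the Walsh expansion of $v\mapsto g_v$. Let $\mathcal N$ be the operator multiplying the Walsh part of degree $j$ by $2^{-j}$. It is convolution with a probability measure, hence a contraction in mean square for functions with values in any normed space. Since $\phi$ has degree one,

$$(\mathcal N-\tfrac12)g=(\mathcal N-\tfrac12)(g-\phi),$$

and the right side has root mean square norm at most $3\bar q/2$.

Now $g$ takes its values in a euclidean space, and $|2^{-j}-\frac12|\ge\frac14$ for $j\ne1$. By Parseval's identity, $g-\ell$ has root mean square norm at most $6\bar q$. Thus the numbers $\delta_v=\|\phi_v-\ell_v\|$ satisfy

$$(\mathbb E\delta_v^2)^{1/2}\le7\bar q.\tag{11}$$

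Put $\ell_0=0$ and $\delta_0=0$, and define $w_i$ by

$$r\langle w_i,x\rangle=r\langle u_i,x\rangle+\ell_{v_i}(x).$$

Since $\ell_v$ is linear in $v$, the columns of $W-U$ lie in the range of $V$. Hence $(I-\Pi)W=U$, and $W^T(I-\Pi)W=I$.

From $a_i\ge0$ we get $r|w_i|\le c_i+\delta_{v_i}$. By (10), (11) and Cauchy's inequality,

$$r\sum_{i\in A}|w_i|\le1-\gamma+0.56\,\gamma,\qquad r\sum_{i\notin A}|w_i|\le57\gamma.$$

Since $57/130<0.44$, this proves (9).

---

7) For a sum $X=\sum\pm x_i$ with independent uniform signs in any normed space, $(\mathbb E\|X\|^2)^{1/2}\le\sqrt2\,\mathbb E\|X\|$: R. Latała and K. Oleszkiewicz, Studia Math. 109 (1994), pp. 101–104. The passage from $g$ to $\ell$ adapts the idea of the lifting theorem of Kisliakov and Pisier; see G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces* (1986), Chapter 6.

## 5. Application to the conjecture on the regular simplex.

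**Theorem IV.**

*Let $0<\varepsilon\le10^{-9}$, and let $m\to\infty$ with $k/m\to\varepsilon$. Then*

$$\sup_K Q_k(K)-Q_k(\text{regular simplex})\longrightarrow\infty,$$

*where $K$ ranges over the convex bodies in $E_m$. In particular (A) is false.*

Proof:

Fix $p$, let $K$ be the polytope of §4, and put $r=r_k(K)$. Implied constants may depend on $p$. We shall show that

$$\frac1r\ge k+\frac{(\varepsilon+\varepsilon^2)p}2-o(1).\tag{12}$$

We may assume $1/r\le k+p$.

Let $W$ be given by Theorem III, and let $P$ be the orthogonal projection onto its range. Put $Z=P\Pi P$. The relation $W^T(I-\Pi)W=I$ says that $WW^T$ is the inverse of $P-Z$ on the range of $P$. Hence $WW^T\succeq P+Z+Z^2$. Write

$$\pi_i=P_{ii},\qquad z_i=(Z+Z^2)_{ii}.$$

Then $\sum\pi_i=k$, $|w_i|^2\ge\pi_i+z_i$, and $0\le z_i\le2Z_{ii}$.

Take for $A$ the indices of the $\lfloor10^{-4}n'\rfloor$ largest $\pi_i$. Outside $A$ we have $\pi_i\le k/|A|<260^{-2}$ when $m$ is large. Put

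$$J=\{i:\pi_i>1/2\}\subset A,\qquad\sigma=\sum_{i\in J}(1-\pi_i).$$

On $J$ we have $\sqrt{\pi_i}-\pi_i\ge(1-\pi_i)/3$. On $A\setminus J$ we have $\sqrt{\pi_i}-\pi_i\ge\sqrt{\pi_i}/260$. Outside $A$ we have $\sqrt{\pi_i}/130-\pi_i\ge\sqrt{\pi_i}/260$. Subtracting $k=\sum\pi_i$ from (9) therefore gives

$$\frac1r-k\ge\frac\sigma3+\frac1{260}\sum_{i\notin J}\sqrt{\pi_i}+\sum_{i\in J}\big(\sqrt{\pi_i+z_i}-\sqrt{\pi_i}\big).\tag{13}$$

In particular $\sigma$ and $\sum_{i\notin J}\sqrt{\pi_i}$ are bounded, and $|J|=k+O(1)$.

Put $V_J=P_JV$. Each row of $V$ has length at most $\sqrt{p/n'}$, and $|Pe_i|=\sqrt{\pi_i}$. Hence

$$\|P(V-V_J)\|_{HS}=o(1),\qquad\|V_J\|_{HS}^2=\varepsilon p+o(1).\tag{14}$$

For a unit vector $\theta$ we have $\mathbb E\langle v,\theta\rangle^4\le3$. By Cauchy's inequality, for large $m$,

$$\|V_J\|^2\le\sqrt{3|J|/n'}\le\frac1{10}.$$

Since $\|(I-P)P_J\|_{HS}^2=\sigma$, it follows that

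$$\|(I-P)V_J\|_{HS}^2\le\sigma/10.\tag{15}$$

We draw three conclusions. First, by (14) and (15),

$$\operatorname{tr}Z=\|PV\|_{HS}^2\ge\varepsilon p-\sigma/10-o(1).$$

The rank of $Z$ is at most $p$, so $\operatorname{tr}Z^2\ge(\operatorname{tr}Z)^2/p$. Bounding $x+x^2/p$ below by its tangent at $\varepsilon p$, we find

$$\sum_iz_i\ge(\varepsilon+\varepsilon^2)p-\sigma/5-o(1).$$

Second, $(I-P_J)PV_J=-(I-P_J)(I-P)V_J$. Hence

$$\sum_{i\notin J}z_i\le2\|(I-P_J)PV\|_{HS}^2\le\sigma/5+o(1).$$

Third, for $i\in J$,

$$V^TPe_i=V_J^Te_i-V_J^T(I-P)e_i+(V-V_J)^TPe_i.$$

The first and last terms tend to zero uniformly in $i$. Thus $Z_{ii}\le(1-\pi_i)/10+o(1)$, and $\pi_i+z_i\le1+o(1)$.

By the third conclusion, each term of the last sum in (13) is at least $z_i/(2+o(1))$. By the first two, that sum is at least

$$\frac{(\varepsilon+\varepsilon^2)p}2-\frac\sigma5-o(1).$$

This proves (12).

Now combine (8) and (12). Since $k\sqrt{(m+1)/(m+1+p)}=k-\varepsilon p/2+o(1)$, we get

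$$Q_k(K)\ge\sqrt{\frac{m-k+1}{m+1}}\Big(k+\frac{\varepsilon^2p}2-o(1)\Big).$$

In (1a) we have $\sqrt{k(k+1)}<k+\frac12$. The lower limit of the difference in the theorem is therefore at least $\sqrt{1-\varepsilon}\,(\varepsilon^2p-1)/2$. As $p$ is arbitrary, the proof is complete.

## 6. The conjecture for normed spaces.

**Theorem V.**

*For every $k\ge2$ there are an integer $m$ and a norm on $\mathbb R^m$ for which the octahedron satisfies $d_{k-1}>k\,r_k$. Thus (D) is false for every $k\ge2$.*⁸⁾

Proof:

Put $L=2k^2$. Let $T$ be an $m\times m$ matrix with zero diagonal such that, for $i\ne j$, the pair $(T_{ij},T_{ji})$ is one of

$$(1,0),\qquad(0,1),\qquad(L,-L-1),\qquad(-L-1,L).\tag{16}$$

Call the last two types *heavy*. The sum $T_{ij}+T_{ji}$ is $-1$ for a heavy pair and $+1$ otherwise. The difference $T_{ij}-T_{ji}$ is $\pm(2L+1)$ for a heavy pair and $\pm1$ otherwise. For small $\alpha>0$ put $A=I+\alpha T$, and define

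$$\|a\|=\max\Big(|Aa|_\infty,\ \frac{|a|_1}{k+1}\Big).$$

Implied constants will depend only on $k$, and not on $m$ or $T$.

*The inscribed balls.* We show that, if $\alpha$ is sufficiently small in terms of $k$, then for every such $T$

$$r_k\le\frac1{k+\alpha/2}.\tag{17}$$

It suffices to find in each $k$-dimensional subspace $E$ a vector with $|Aa|_\infty\le1$ and $|a|_1>k+\alpha/2$. Indeed, a multiple of it then has $\|a\|\le1$ and $|a|_1=k+\alpha/2$. Suppose, on the contrary, that $|a|_1\le k+\alpha/2$ on

$$\mathcal P=\{a\in E:|Aa|_\infty\le1\}.$$

Then $\mathcal P$ is a polytope, and $|Aa-a|_\infty=O(\alpha)$ on it. At a vertex at least $k$ coordinates of $Aa$ are $\pm1$. The bound on $|a|_1$ shows that there are exactly $k$, so $\mathcal P$ is simple. It also shows that the vertex is within $O(\alpha)$, in $|\cdot|_1$, of the vector having these $k$ signs and zeros elsewhere.

Fix a vertex. Along each of its $k$ edges one active index $i$ is released. At the other end, either $i$ is active with the opposite sign or a new index $j$ is active. The edge vector is accordingly within $O(\alpha)$ of $\pm2e_i$ or of $\pm e_i\pm e_j$.

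Let $E_0$ be the span of these $k$ integer vectors. Grouping them by the new index $j$, we see that $E_0$ is a direct sum, on disjoint sets of coordinates, of coordinate lines and of spaces

$$\Big\{x\in\mathbb R^\beta:\sum_{j\in\beta}s_jx_j=0\Big\},\qquad s_j=\pm1.$$

We call the sets $\beta$ *blocks*. Moreover

$$E=\{x+\alpha Ux:x\in E_0\},$$

where $U$ is linear and $|Ux|_1=O(|x|_1)$.

Every block has odd size. Otherwise $E_0$ would contain a vector with at least $k+1$ entries $\pm1$ and zeros elsewhere. A multiple of the corresponding vector of $E$ would lie in $\mathcal P$ and have $|a|_1\ge k+1-O(\alpha)$.

Call $x\in E_0$ *admissible* if it has entries $\pm1$ on all the coordinate lines, and on all but one index $i(\beta)$ of each block, where it vanishes. Its support has $k$ elements. Restriction to this support is an isomorphism of $E_0$ onto $\mathbb R^k$, with inverse of norm $O(1)$. Hence there is an $a\in E$, with $|a-x|_1=O(\alpha)$, such that $Aa$ agrees with $x$ on the support of $x$. The other coordinates of $Aa$ are $O(\alpha)$, so $a\in\mathcal P$.

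On the support of $x$,

$$a_j=x_j-\alpha(Tx)_j+O(\alpha^2).$$

On each block,

$$\sum_{j\in\beta}s_ja_j=\alpha\sum_{j\in\beta}s_j(Ux)_j+O(\alpha^2).$$

Solving the last relation for $a_{i(\beta)}$, we obtain $|a|_1\ge k+\alpha\Gamma(x)-O(\alpha^2)$, where

$$\Gamma(x)=-\langle Tx,x\rangle+\sum_\beta\big|\lambda_\beta(x)-s_{i(\beta)}(Tx)_{i(\beta)}\big|.\tag{18}$$

Here $\lambda_\beta(x)=\sum_{j\in\beta}s_j(Ux+Tx)_j$ is linear in $x$. We reach a contradiction as soon as $\Gamma(x)\ge1$ for some admissible $x$.

Suppose then that $\Gamma<1$ for all admissible $x$. Since $|\langle Tx,x\rangle|\le\binom k2$, each absolute value in (18) is at most $k^2$. Let $i,j,l$ be distinct indices of a block $\beta$. There are two admissible vectors, both vanishing at $i$, whose difference is $2(s_je_j-s_le_l)$. Hence

$$\big|\lambda_\beta(s_je_j-s_le_l)-s_is_jT_{ij}+s_is_lT_{il}\big|\le k^2.$$

When we add over the three cyclic shifts of $(i,j,l)$, the terms in $\lambda_\beta$ cancel. There remains

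$$\big|s_is_j(T_{ij}-T_{ji})+s_js_l(T_{jl}-T_{lj})+s_ls_i(T_{li}-T_{il})\big|\le3k^2<2L-1.$$

Every triangle in $\beta$ therefore has an even number of heavy pairs. It follows that $T_{ij}+T_{ji}=t_it_j$ on $\beta$, for suitable signs $t_j$.

Divide $\beta$ into two classes according to the sign of $s_jt_j$, and take $i(\beta)$ in the class of odd size. Choose the remaining signs $x_j$ so that $\sum s_jx_j=0$ within each class. Then also $\sum_\beta t_jx_j=0$. The pairs inside $\beta$ consequently contribute $(|\beta|-1)/2\ge1$ to $-\langle Tx,x\rangle$.

Do this in every block, and multiply the direct summands of $x$ by independent random signs. All other contributions have mean zero. So if there is at least one block, some admissible $x$ has $\Gamma(x)\ge1$. If there is no block, $-\langle Tx,x\rangle$ is a nonconstant integer-valued function of $k$ signs with mean zero, and again takes a value $\ge1$. This proves (17).

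*The approximating subspaces.* Fix $\alpha$ as above, and let $\delta>0$. Choose the pairs in (16) independently and uniformly at random.⁹⁾ Each off-diagonal entry then has mean zero, and vanishes with probability $1/4$. For a set $S$ of indices put

$$J_S=\{j\notin S:T_{ji}=0\text{ for all }i\in S\}.$$

For large $m$, with positive probability, the following holds for all $S$ with $|S|\le k/\delta$ and all distinct $i,i'\notin S$:

$$J_S\ne\emptyset,\qquad\Big|\sum_{j\in J_S}T_{ji}T_{ji'}\Big|\le\delta|J_S|.\tag{19}$$

Indeed, $|J_S|$ is a binomial variable with mean of order $m$. The sum in (19) consists of independent bounded terms of mean zero, indexed by $j\notin S\cup\{i,i'\}$. Hoeffding's inequality makes each failure probability exponentially small in $m$, and there are only polynomially many conditions. Fix a matrix $T$ satisfying (19).

Let $F$ be a subspace of dimension at most $k-1$. By Auerbach's lemma it has a basis $f^l$ with $|f^l|_1=1$, in which every $f\in F$ has coefficients of modulus at most $|f|_1$. Let $S$ consist of the indices at which some $f^l$ exceeds $\delta$ in modulus. Then $|S|\le k/\delta$. By (19), the mean of $(Tf^l)_j^2$ over $j\in J_S$ is at most $((L+1)^2+1)\delta$. Hence some $j\in J_S$ satisfies

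$$|(Af)_j|\le O(\sqrt\delta)\,|f|_1\qquad\text{for all }f\in F.$$

If $|f|_1\le k+2$, this gives $\|e_j-f\|\ge1-O(\sqrt\delta)$. If $|f|_1>k+2$, the second term in the norm gives $\|e_j-f\|\ge1$. Thus $d_{k-1}\ge1-O(\sqrt\delta)$. Taking $\delta$ small and using (17), we obtain the theorem.

The best constants remain unknown in all four problems. In the symmetric euclidean case, Theorem II and Pukhov's bound confine the dimension-free supremum of $Q_k/\sqrt k$ to the interval $[1+c,\sqrt e\,]$ for every $k\ge2$. In Theorems IV and V the conjectured values are not shown to be exceeded by a fixed factor. Nor do these examples decide whether every compact convex set in Hilbert space satisfies $Q_k\le\sqrt{k(k+1)}$. For $k=1$ this is the Hilbert space form of Jung's inequality given by John.

---

8) For noncompact sets there is a simpler example. The set $\sum|x_j-x_{j+1}|\le1$ in $c_0$ has $d_{k-1}=1$ and $r_k\le1/(2k-1)$. The second relation follows from the theorem that every $k$-dimensional subspace of $c_0$ contains a unit vector with $k$ coordinates alternately $1$ and $-1$: I. Chalendar, E. Fricain, A. Popov, D. Timotin and V. Troitsky, J. Funct. Anal. 256 (2009), pp. 1258–1268. That example depends on the lack of compactness.

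9) This follows P. Erdős's random construction of tournaments with Schütte's property, Math. Gazette 47 (1963), pp. 220–223.
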